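# The Worst Case of the Modified Bethe Permanent After Maximum-Weight Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract**—The modified Bethe permanent was introduced to improve on the worst-case factor $2^{n/2}$ of the Bethe permanent of an $n\times n$ nonnegative matrix. It is meant to be applied after a maximum-weight matching has been moved to the diagonal. Its worst-case factor is $2^{n/3}$ for $n=3$, and simulations suggested that the exponent stays well below $1/2$ for larger $n$. We show that, with this preprocessing, the worst-case exponent is $\frac12-(\frac14+o(1))\frac{\ln\ln n}{\ln n}$ as $n\to\infty$. The lower bound comes from explicit binary matrices, and the upper bound holds for all preprocessed nonnegative matrices with positive permanent. We also show that if the diagonal is instead chosen to maximize the sum of the Bethe beliefs, then the exponent is at most $1/2-c$ for an absolute constant $c>0$.

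## I. INTRODUCTION

Let $\Theta=(\theta_{ij})$ be a nonnegative $n\times n$ matrix. Its permanent is

$$\operatorname{perm}(\Theta):=\sum_{\sigma\in S_n}\prod_{i=1}^n\theta_{i\sigma(i)},$$

and we consider only matrices for which this number is positive. The Bethe permanent $\operatorname{perm}_{\rm B}(\Theta)$ is an efficiently computable approximation derived from a normal factor graph (NFG) with one node for each row and each column [2]. Gurvits [3] and Anari and Rezaei [4] proved, respectively, the two inequalities

$$\operatorname{perm}_{\rm B}(\Theta)\le\operatorname{perm}(\Theta)\le2^{n/2}\operatorname{perm}_{\rm B}(\Theta).\tag{1}$$

The second is tight for direct sums of $2\times2$ all-ones blocks.

Vatedka and Vontobel [1] designed a modified NFG $\mathsf N_{\rm MB}(\Theta)$ to remove this obstruction. It merges row $i$ with column $i$, and entry $(i,j)$ with entry $(j,i)$. Its Bethe approximation is the modified Bethe permanent $\operatorname{perm}_{\rm MB}(\Theta)$, with error exponent

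$$\eta_{\rm MB}(\Theta):=\frac1n\log_2\frac{\operatorname{perm}(\Theta)}{\operatorname{perm}_{\rm MB}(\Theta)}.$$

The merging helps with a $2\times2$ block when that block is a principal submatrix. The method of [1] therefore begins by moving a maximum-weight matching to the diagonal. We call $\Theta$ *preprocessed* if the identity maximizes $\prod_i\theta_{i\sigma(i)}$ over $\sigma\in S_n$.

The tight bound $\eta_{\rm MB}\le1/3$ was obtained in [1] for $n=3$. For larger matrices, the largest value tabulated there is $0.28$, and a numerical search found nothing appreciably worse. This left open whether the method improves the exponent $1/2$ in the worst case. We answer this question as follows.

- There are preprocessed binary matrices with $\eta_{\rm MB}$ arbitrarily close to $1/2$. The bound $1/3$ fails for an explicit matrix with $n=1700$.
- As $n\to\infty$, the supremum of $\eta_{\rm MB}$ over preprocessed $n\times n$ matrices is
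$$\frac12-\Big(\frac14+o(1)\Big)\frac{\ln\ln n}{\ln n}.$$
The same formula holds with $\Delta\to\infty$ in place of $n$ for preprocessed matrices of arbitrary size with at most $\Delta$ nonzero entries per row.
- If the columns are instead ordered so that the diagonal maximizes the sum of the Bethe beliefs, then $\eta_{\rm MB}\le1/2-c$ for all $n$, where $c>0$ is a small absolute constant.

Thus the modified NFG can improve the exponent, but not with the preprocessing proposed for it.

The closest later work is that of Anari [5] and of Narang and Perkins [6]. They showed that near equality in the upper bound of (1) forces most rows into nearly isolated $2\times2$ blocks. By correcting for these blocks they obtained $(\sqrt2-\varepsilon)^n$-approximations. We use several of their ideas and say where. Their structure theorems do not locate the blocks relative to a maximum-weight matching, which is the issue here. The constant $1/4$ also needs a new sharp form of the row inequality of [4], given in Lemma 3(b).

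Dong and Jain [7] proved that the factor in (1) improves to $2^{n/3}$ if the bipartite support graph has no 4-cycles. Our examples show that the exponent does not improve if one excludes only the 4-cycles that alternate with a given maximum-weight matching. Other deterministic polynomial-time algorithms now achieve the factors $(1+\varepsilon)^n$ [8] and $e^{o(n)}$ [9]. Our results concern the accuracy of $\mathsf N_{\rm MB}$ and do not improve those guarantees.

Section II compares the two Bethe approximations, and Section III gives the construction. Section IV studies matrices whose exponent is close to $1/2$. Section V proves the upper bounds, and Section VI evaluates the lower bound at finite sizes.

## II. THE MODIFIED NFG AND THE BETHE PERMANENT

### A. The Two Free Energy Functions

We write $H$ for entropy and $H_2$ for binary entropy, both in nats, with $0\ln0=0$. For a probability vector $p$, let

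$$u(p):=-\sum_j(1-p_j)\ln(1-p_j)\in[0,1],\qquad h(p):=H(p)-u(p).$$

The function $h$ vanishes on vectors with at most two nonzero entries. For a doubly stochastic matrix $X$ with rows $x_i$, let

$$\beta_\Theta(X):=\sum_{i,j}x_{ij}\ln\theta_{ij}+\sum_ih(x_i).$$

Vontobel [2] showed that $h$ is concave on the probability simplex and that $\ln\operatorname{perm}_{\rm B}(\Theta)=\max_X\beta_\Theta(X)$. The entries of a maximizer are the *Bethe beliefs*.

The NFG $\mathsf N_{\rm MB}(\Theta)$ has nodes $w_1,\dots,w_n$. For $i<j$, a node of degree two joins $w_i$ and $w_j$. It carries two bits, which indicate whether the arcs $i\to j$ and $j\to i$ are used, and these arcs have weights $\theta_{ij}$ and $\theta_{ji}$. The local function at $w_i$ equals $\theta_{ii}$ if no arc at $i$ is used. It equals $1$ if exactly one incoming and one outgoing arc are used, and $0$ otherwise.

A point $b$ of the local marginal polytope therefore consists of the following distributions.

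- For each $i$, a distribution $b_i$ of a pair $(J_i,J_i')\in\{(i,i)\}\cup([n]\setminus\{i\})^2$, the successor and the predecessor of $i$.
- For each $i<j$, a distribution $b_{ij}$ that is the law of both $(\mathbb 1[J_i=j],\mathbb 1[J_i'=j])$ and $(\mathbb 1[J_j'=i],\mathbb 1[J_j=i])$.

The numbers $x_{ij}:=\Pr(J_i=j)=\Pr(J_j'=i)$ form a doubly stochastic matrix. We have $\ln\operatorname{perm}_{\rm MB}(\Theta)=-\min_bF_{\rm MB}(b)$, where

$$-F_{\rm MB}(b)=\sum_{i,j}x_{ij}\ln\theta_{ij}+\sum_iH(b_i)-\sum_{i<j}H(b_{ij}).\tag{2}$$

### B. Two Comparisons

The modification gains nothing when there are no pairs of opposite arcs.

**Lemma 1.** *If $\theta_{ij}\theta_{ji}=0$ for all $i\ne j$, then $\operatorname{perm}_{\rm MB}(\Theta)\le\operatorname{perm}_{\rm B}(\Theta)$.*

*Proof.* If (2) is finite, then $x_{ij}x_{ji}=0$ for $i\neq j$, so $H(b_{ij})=H_2(x_{ij})+H_2(x_{ji})$. Each of $J_i$ and $J_i'$ determines whether $J_i=i$, so $H(b_i)\le H(J_i)+H(J_i')-H_2(x_{ii})$. The entropy terms in (2) thus total at most

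$$-2\sum_{i,j}x_{ij}\ln x_{ij}-\sum_{i,j}H_2(x_{ij})=\sum_ih(x_i).\qquad\square$$

The next lemma measures the gain from principal blocks. Its proof applies a variant of the reweighting argument of [6, Sec. 3] inside graph covers.

**Lemma 2.** *Fix $K\ge0$ disjoint pairs $\{i,j\}\subseteq[n]$. Suppose that for each pair the products $\theta_{ii}\theta_{jj}$ and $\theta_{ij}\theta_{ji}$ are positive and within a factor $2$ of each other. Obtain $\Theta'$ by doubling, for each pair, both entries of the larger product, breaking ties arbitrarily. Then*

$$\operatorname{perm}_{\rm MB}(\Theta)\ge3^{-K}\operatorname{perm}_{\rm B}(\Theta').$$

*In particular, $\operatorname{perm}_{\rm MB}(\Theta)\ge\operatorname{perm}_{\rm B}(\Theta)$ for every $\Theta$.*

*Proof.* By [10], the Bethe partition function of an NFG with nonnegative local functions equals $\limsup_{M\to\infty}\bar Z_M^{1/M}$, where $\bar Z_M$ is the average partition sum of its $M$-covers. An $M$-cover of $\mathsf N_{\rm MB}(\Theta)$ has partition sum $\operatorname{perm}(\tilde\Theta)$. Here $\tilde\Theta$ has blocks $\theta_{ij}\Pi_{ij}$, and the $\Pi_{ij}$ are $M\times M$ permutation matrices with $\Pi_{ii}=I$ and $\Pi_{ji}=\Pi_{ij}^{\mathsf T}$. Define $\tilde\Theta'$ from $\Theta'$ with the same $\Pi_{ij}$.

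The chosen pairs lift to $KM$ disjoint principal $2\times2$ submatrices, which contain all the doubled entries. Call two permutations equivalent if they differ only by exchanging the two matchings inside some of these submatrices. Consider how doubling changes the total weight of one equivalence class.

A submatrix that is matched internally, with products $A\ge B\ge A/2$, multiplies this weight by $(4A+B)/(A+B)\le3$. In every other submatrix at most one entry is used, so the factor is at most $2$. Hence

$$3^{KM}\operatorname{perm}(\tilde\Theta)\ge\operatorname{perm}(\tilde\Theta')\ge\operatorname{perm}_{\rm B}(\tilde\Theta')\ge\operatorname{perm}_{\rm B}(\Theta')^M.$$

The second step is (1). The third follows by lifting a maximizer of $\beta_{\Theta'}$. Now average over covers and take $M$-th roots. $\square$

## III. PREPROCESSED MATRICES WITH A LARGE ERROR

Without preprocessing, bad examples are easy to find. By Lemmas 1 and 2, the Kronecker product of a cyclic $3\times3$ permutation matrix with the $2\times2$ all-ones matrix has $\eta_{\rm MB}=1/2$. To make such a matrix preprocessed one can add a diagonal of ones, but this also increases its Bethe permanent. We limit the increase by arranging the blocks in long chains. A permutation can then leave the blocks of a chain only by giving up a choice among many options.

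Let $L\ge2$ and $m\ge1$. Define a directed graph on the vertices $(r,k)$, where $r\in[m]$ and $0\le k\le2L$, in two steps.

1) For each $r\in[m]$ and $\ell\in[L]$, include the three arcs
$$(r,2\ell-2)\to(r,2\ell-1)\to(r,2\ell),\qquad(r,2\ell-2)\to(r,2\ell).$$
This gives $m$ chains of $L$ triangles each.

2) For all $r,r'\in[m]$, include the arc $(r,2L)\to(r',0)$.

Let $\Theta_{L,m}$ be the identity matrix plus the adjacency matrix of this graph. It is a binary matrix of size $m(2L+1)$ with an all-ones diagonal, so it is preprocessed. In each chain, rows $2\ell-2,2\ell-1$ and columns $2\ell-1,2\ell$ form an all-ones block that is not principal.

**Proposition 1.** *For all $L\ge2$ and $m\ge1$,*

$$\eta_{\rm MB}(\Theta_{L,m})\ge\frac{L}{2L+1}-\frac13\Big(\frac em\Big)^{1/(L+1)}.\tag{3}$$

*Proof.* The ends of the chains can be joined to their beginnings in $m!$ ways. Each triangle can be traversed in two ways, with its middle vertex fixed if it is skipped. Hence

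$$\ln\operatorname{perm}(\Theta_{L,m})\ge\ln m!+mL\ln2\ge m\ln(m/e)+1+mL\ln2.\tag{4}$$

Since $L\ge2$, the graph has no opposite arcs. By Lemma 1, it remains to bound $\sum_ih(x_i)$ over doubly stochastic $X$ supported on $\Theta_{L,m}$.

The off-diagonal entries of $X$ form a circulation in which the flow through vertex $i$ is $1-x_{ii}$. So the vertices $(r,0),(r,2),\dots,(r,2L)$ of one chain have a common diagonal entry $\varepsilon$. The odd rows of the chain have $h=0$. By concavity and symmetry, each of the first $L$ even rows contributes at most

$$h\Big(\varepsilon,\frac{1-\varepsilon}2,\frac{1-\varepsilon}2\Big)=-\varepsilon\ln\varepsilon+(1+\varepsilon)\ln(1+\varepsilon)-2\varepsilon\ln2\le-\varepsilon\ln\varepsilon,$$

where we used the convexity of $(1+\varepsilon)\ln(1+\varepsilon)$ on $[0,1]$. With $y=1-\varepsilon$, the last row contributes at most

$$\begin{aligned}h\Big(\varepsilon,\frac ym,\dots,\frac ym\Big)&=-\varepsilon\ln\varepsilon+y\ln m+(m-y)\ln\Big(1-\frac ym\Big)\\&\le-\varepsilon\ln\varepsilon+y\ln(m/e)+\frac1m.\end{aligned}$$

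Put $\rho=(e/m)^{1/(L+1)}$. The whole chain contributes at most

$$\ln\frac me+\frac1m+(L+1)\,\varepsilon\ln\frac\rho\varepsilon\le\ln\frac me+\frac1m+\frac{(L+1)\rho}e.$$

Summing over the chains and subtracting from (4) gives

$$\ln\frac{\operatorname{perm}(\Theta_{L,m})}{\operatorname{perm}_{\rm MB}(\Theta_{L,m})}\ge m\Big(L\ln2-\frac{(L+1)\rho}e\Big).\tag{5}$$

Divide by $m(2L+1)\ln2$, and use $(L+1)/(2L+1)\le3/5$ and $3/(5e\ln2)<1/3$. $\square$

The example does not depend on zeros or ties. Add $\xi>0$ to every off-diagonal entry and $2\xi$ to every diagonal entry. The resulting matrix is positive, and the identity is its unique maximum-weight permutation. The function $e^{-F_{\rm MB}}$ is upper semicontinuous in $(\Theta,b)$, and the local marginal polytope is compact. Hence (3) holds for the perturbed matrix up to an error that vanishes as $\xi\to0$.

## IV. MATRICES CLOSE TO THE WORST CASE

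Draw $\sigma$ with probability proportional to $\prod_i\theta_{i\sigma(i)}$. Let $P$ be the matrix of marginals $p_{ij}=\Pr(\sigma(i)=j)$, with rows $p_i$. We write $\beta=\beta_\Theta$ and

$$d:=\big(\tfrac12-\eta_{\rm MB}(\Theta)\big)\ln2.$$

### A. The Row Deficit

Order the coordinates of a probability vector $p$ uniformly at random. Let $a_k$ and $a_k'$ be the total masses strictly before and strictly after coordinate $k$. Define

$$\delta(p):=\frac{\ln2}2-u(p)-\mathbb E\sum_kp_k\ln(p_k+a_k).$$

The random-order entropy bound of Anari and Rezaei [4, Sec. 4] (see also [5, Lemma 7]) states that

$$\ln\operatorname{perm}(\Theta)\le\beta(P)+\frac n2\ln2-\sum_i\delta(p_i).$$

Equivalently,

$$\sum_i\delta(p_i)+\big(\ln\operatorname{perm}_{\rm MB}(\Theta)-\beta(P)\big)\le dn.\tag{6}$$

They also proved $\delta\ge0$. Together with Lemma 2, this shows that every term on the left of (6) is nonnegative.

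We need two quantitative bounds on $\delta$. The first is a variant of [5, Lemma 9]. The second says that mass on very small entries contributes almost nothing to the ratio in (1). Let $t_\tau(p):=\sum_{k:\,p_k\le\tau}p_k$.

**Lemma 3.**

*(a) Every probability vector $p$ satisfies $\delta(p)\ge\frac1{32}\sum_kp_k(1-2p_k)^2$.*

*(b) For every $\gamma\in(0,1)$ there is $\tau\in(0,1)$ such that every probability vector $p$, of any length, satisfies*

$$\delta(p)\ge(1-\gamma)\frac{\ln2}2\,t_\tau(p).$$

*Proof.* A point mass has $\delta=(\ln2)/2$ and satisfies both claims. After discarding zero coordinates, we may therefore assume $0<p_k<1$ for all $k$. Put $q_k=1-p_k=a_k+a_k'$.

*1) An identity for $\delta$.* The intervals $[a_k,a_k+p_k]$ partition $[0,1]$. Telescoping the functions $y\ln y$ and $(2y-1)^3$ over them gives

$$\sum_kp_k\ln(p_k+a_k)=-\sum_ka_k\ln\Big(1+\frac{p_k}{a_k}\Big),$$

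$$\sum_kp_k\big(3(a_k-a_k')^2+p_k^2\big)=1.$$

A term with $a_k=0$ on the right of the first identity is read as $0$. That identity also appears in [5, Lemma 12].

Let $\kappa=2\ln2-1$. For $x\in(0,1)$ and $z\in[0,1]$, put $q=1-x$ and $a,a'=q(1\pm\sqrt z)/2$, and define

$$\begin{aligned}s(x,z):={}&1-\ln2+\kappa(3q^2z+x^2)\\&+\frac{a\ln(1+x/a)+a'\ln(1+x/a')+2q\ln q}{x}.\end{aligned}$$

The variables $a_k$ and $a_k'$ have the same law, and $\ln2=1-\ln2+\kappa$. So the two identities yield

$$2\delta(p)=\sum_kp_k\,\mathbb E\,s(p_k,z_k),\qquad z_k:=\frac{(a_k-a_k')^2}{q_k^2}.\tag{7}$$

We have $1-z_k=4a_ka_k'/q_k^2$, and three given coordinates occur in a given order with probability $1/6$. Therefore

$$\mathbb E(1-z_k)=\frac23\Big(1-\frac{\sum_{l\ne k}p_l^2}{q_k^2}\Big).\tag{8}$$

*2) Proof of (a).* We have $aa'=q^2(1-z)/4$ and

$$a\ln\Big(1+\frac xa\Big)+a'\ln\Big(1+\frac x{a'}\Big)=\int_0^x\Big(2-\frac{y(q+2y)}{aa'+qy+y^2}\Big)dy.$$

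Thus $s$ is concave in $z$, and

$$s(x,z)\ge(1-z)s_0(x)+zs_1(x),\tag{9}$$

where the endpoint values are

$$s_0(x)=1-\ln2+\kappa x^2+\frac{q\ln(1-x^2)}x,$$

$$s_1(x)=1-\ln2+\kappa(3q^2+x^2)+\frac{q\ln q}x.$$

The last term of $s_0$ is at least $-x/(1+x)\ge-(1+4x)/9$. Minimizing the resulting quadratic gives

$$s_0(x)\ge\frac89-\ln2-\frac4{81\kappa}>\frac1{16}.$$

The last term of $s_1$ equals $-1+\sum_{j\ge1}x^j/(j(j+1))$ and is convex, so $s_1''\ge8\kappa$. Direct substitution gives $s_1(1/2)=s_1'(1/2)=0$. Hence $s_1(x)\ge\kappa(1-2x)^2$. It follows that $s(x,z)\ge(1-2x)^2/16$, and (7) proves (a).

*3) Proof of (b).* Suppose that (b) fails. Then there are sequences $\tau\to0$ and $p$ with $2\delta(p)<(1-\gamma)t\ln2$, where $t=t_\tau(p)>0$. We may assume that $t$ converges.

First suppose that its limit is positive. Let $p_k\le\tau$. From $\ln(1+y)\ge y/(1+y)$ and $q\ln q\ge q-1$ we get

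$$s(p_k,z_k)\ge1-\ln2+3\kappa q_k^2z_k-\frac\tau{a_k+\tau}-\frac\tau{a_k'+\tau}.$$

Generate the order by independent uniform labels in $[0,1]$. Given the label $U$ of $k$, the total mass of the entries at most $\tau$ that precede $k$ has mean $U(t-p_k)$ and variance at most $\tau$. Chebyshev's inequality and integration over $U$ give $\Pr(a_k\le\sqrt\tau)\to0$, uniformly in $k$. The same holds for $a_k'$.

Also $\mathbb Ez_k\ge1/3$ by (8). Hence $\mathbb E\,s(p_k,z_k)\ge\ln2-o(1)$, uniformly over these $k$. The other terms of (7) are nonnegative, so $2\delta(p)\ge(\ln2-o(1))t$. This is a contradiction.

Now suppose that $t\to0$. Then $\delta(p)\to0$. By (a), the two largest entries, say $p_1$ and $p_2$, tend to $1/2$. Put $r=1-p_1-p_2$, so that eventually $r\ge t$. By (8),

$$\mathbb E(1-z_k)\ge\big(\tfrac83-o(1)\big)r\quad(k=1,2),$$

while $\mathbb E(1-z_k)\to1/3$ uniformly for $k\ge3$. Thus (7) and (9) give

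$$2\delta(p)\ge r\Big(\frac83s_0(1/2)+\frac13s_0(0^+)+\frac23s_1(0^+)-o(1)\Big).$$

The three values are

$$s_0(1/2)=1-\ln2+\kappa/4+\ln(3/4)>0.115,$$

$$s_0(0^+)=1-\ln2>0.306,\qquad s_1(0^+)=5\ln2-3>0.465.$$

So eventually $2\delta(p)>0.71\,r>t\ln2$, again a contradiction. $\square$

### B. Nonprincipal Blocks

Let $0<\gamma\le1/20$. A *$\gamma$-block* is a $2\times2$ submatrix of $P$ whose four entries are at least $1/2-\gamma$. Each row and column of $P$ has at most two such entries, so distinct $\gamma$-blocks share no row or column. A block is *principal* if its row and column index sets coincide.

That most rows lie in blocks when $d$ is small is the structure theorem of [5], [6]. We include a short proof using the encoding of [5, Lemma 10], and then show that few blocks are principal.

**Lemma 4.** *For each $\gamma\in(0,1/20]$ there is $d_0(\gamma)>0$, independent of $n$, such that $d\le d_0(\gamma)$ implies that there are at least $(1/2-\gamma)n$ nonprincipal $\gamma$-blocks.*

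*Proof.* Let $0<\alpha\le\gamma$ and assume $d\le\alpha^3$. In this proof, $o(\cdot)$ refers to $\alpha\to0$, uniformly in $n$ and $\Theta$.

Call a row of $P$ *good* if it has two entries at least $1/2-\alpha$. Any other row has mass at least $1/4$ on entries outside $[1/2-\alpha,1/2+\alpha]$, so its deficit is at least $\alpha^2/32$ by Lemma 3(a). By (6), at most $32\alpha n$ rows are not good.

Join each good row to the columns of its two large entries. The resulting bipartite graph has maximum degree two. Let $C$ be its number of cycles. Set $Y_i=\star$ if $(i,\sigma(i))$ is an edge of this graph, and $Y_i=\sigma(i)$ otherwise. At most $2^C$ permutations give the same $(Y_i)_i$, so $H(\sigma)\le C\ln2+\sum_iH(Y_i)$.

For a good row, both $H(p_i)-H(Y_i)$ and $u(p_i)$ equal $\ln2+o(1)$, so $H(Y_i)-h(p_i)=o(1)$. For any other row, $H(Y_i)-h(p_i)=u(p_i)\le1$. Since $\beta(P)\le\ln\operatorname{perm}_{\rm MB}(\Theta)$,

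$$\Big(\frac{\ln2}2-d\Big)n\le\ln\operatorname{perm}(\Theta)-\beta(P)=H(\sigma)-\sum_ih(p_i)\le C\ln2+o(1)n.$$

Thus $C\ge(1/2-o(1))n$. At least $3C-n\ge(1/2-o(1))n$ cycles contain exactly two rows, and each of these is an $\alpha$-block.

Suppose that $K$ of these blocks are principal. In an $\alpha$-block, each of the two internal matchings occurs with probability between $1/2-3\alpha$ and $1/2+\alpha$. The ratio of these probabilities is the ratio of the two products of entries of $\Theta$. So Lemma 2 applies to the $K$ principal blocks and defines a matrix $\Theta'$.

In each principal block, add $1/2-\alpha$ to the two entries of $P$ at the doubled positions, and subtract it from the other two. This gives a doubly stochastic matrix $P'$ and does not decrease $\sum p_{ij}\ln\theta_{ij}$. The entropy terms change by $o(1)$ per block, because $-x\ln x+(1-x)\ln(1-x)$ is continuous and vanishes at $0$, $1/2$ and $1$. Passing from $\Theta$ to $\Theta'$ adds at least $2(1-2\alpha)\ln2$ per block. Therefore

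$$\ln\operatorname{perm}_{\rm MB}(\Theta)\ge\beta_{\Theta'}(P')-K\ln3\ge\beta(P)+K\big(\ln\tfrac43-o(1)\big).$$

By (6), $K=o(1)n$. Every $\alpha$-block is a $\gamma$-block, so it suffices to take $\alpha$ small enough and $d_0=\alpha^3$. $\square$

### C. The Gain from Leaving a Block

Moving mass onto entries that were almost unused gains more entropy than concavity alone guarantees.

**Lemma 5.** *Let $p,x$ be probability vectors with $\max_jp_j\le3/5$. Let $0<\varepsilon\le1/2$, and let $S$ be a set of indices with $p(S)\le\varepsilon$. Then $y=(1-\varepsilon)p+\varepsilon x$ satisfies*

$$h(y)\ge(1-\varepsilon)h(p)+\varepsilon h(x)+\varepsilon\big(x(S)\ln(1/\varepsilon)-4\big).$$

*Proof.* Write $D$ for relative entropy. Since $y(S)\le2\varepsilon$, the data-processing inequality gives

$$\begin{aligned}H(y)-(1-\varepsilon)H(p)-\varepsilon H(x)&=(1-\varepsilon)D(p\|y)+\varepsilon D(x\|y)\\&\ge\varepsilon\Big(x(S)\ln\frac1{2\varepsilon}-\ln2\Big).\end{aligned}$$

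The derivative of $-(1-v)\ln(1-v)$ is at most $1$ on $[0,1)$ and is nonnegative on $[0,3/5]$. Hence

$$u(y)\le u(p)+\varepsilon\le(1-\varepsilon)u(p)+\varepsilon u(x)+2\varepsilon.$$

Subtract, and use $2+2\ln2<4$. $\square$

## V. THE WORST-CASE EXPONENT

### A. Ordering by a Maximum-Weight Matching

Let $\eta^*(n)$ be the supremum of $\eta_{\rm MB}$ over preprocessed $n\times n$ matrices. Let $\eta^{\rm row}(\Delta)$ be its supremum over preprocessed matrices of any size with at most $\Delta$ nonzero entries per row.

The upper bound shows that the mechanism of Section III is necessary. If the diagonal has maximum weight and the blocks are nonprincipal, then the rows of $P$ must have large total entropy. This requires mass on small entries, whose cost is given by Lemma 3(b).

**Theorem 1.** *As $n\to\infty$ and $\Delta\to\infty$, respectively,*

$$\eta^*(n)=\frac12-\Big(\frac14+o(1)\Big)\frac{\ln\ln n}{\ln n},$$

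$$\eta^{\rm row}(\Delta)=\frac12-\Big(\frac14+o(1)\Big)\frac{\ln\ln\Delta}{\ln\Delta}.$$

*Proof.* Since $\eta^*(n)\le\eta^{\rm row}(n)$, it is enough to bound $\eta^*$ from below and $\eta^{\rm row}$ from above.

*1) Lower bound.* Take $L+1=\lfloor\ln n/\ln\ln n\rfloor$ and $m=\lfloor n/(2L+1)\rfloor$. Form the direct sum of $\Theta_{L,m}$ with an identity matrix of size $n-m(2L+1)\le2L$. This matrix is preprocessed and has no opposite arcs. Its permanent and Bethe permanent are those of $\Theta_{L,m}$, so the bound (5) applies to it. Since $(e/m)^{1/(L+1)}=O(1/\ln n)$,

$$\eta^*(n)\ge\frac12-\frac1{4L+2}-O\Big(\frac1{\ln n}\Big)=\frac12-\Big(\frac14+o(1)\Big)\frac{\ln\ln n}{\ln n}.$$

*2) Upper bound.* Fix $\gamma\in(0,1/20]$, and let $\tau$ be given by Lemma 3(b). Let $\Theta$ be preprocessed, with at most $\Delta$ nonzero entries per row. Put

$$\lambda=\ln\ln\Delta,\qquad\varepsilon=\lambda^2/\ln\Delta.$$

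Below, $o(1)$ refers to $\Delta\to\infty$ with $\gamma$ fixed, uniformly in $n$ and $\Theta$. We may assume $d\le\lambda/\ln\Delta$, since otherwise the bound already holds. Then $d/\varepsilon\le1/\lambda$ and $\ln(1/\varepsilon)=(1-o(1))\lambda$.

For large $\Delta$, Lemma 4 gives at least $(1/2-\gamma)n$ nonprincipal $\gamma$-blocks. Each contains a row $i$ whose diagonal position lies outside the block. For this row $p_{ii}\le2\gamma\le1/10$, so Lemma 3(a) gives $p_{ii}\le50\,\delta(p_i)$. By (6), at most $50dn/\varepsilon=o(1)n$ of these rows have $p_{ii}>\varepsilon$. Let $R$ be the set of the remaining ones, so that $|R|\ge(1/2-\gamma-o(1))n$.

Because $\Theta$ is preprocessed,

$$\beta(I)=\sum_i\ln\theta_{ii}\ge\mathbb E\sum_i\ln\theta_{i\sigma(i)}=\beta(P)-\sum_ih(p_i).$$

Apply Lemma 5 with $S=\{i\}$ to row $i$ of $P$ and of $I$ for each $i\in R$, and apply concavity to the other rows. Together with (6) and Lemma 2, this gives

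$$\begin{aligned}dn&\ge\beta\big((1-\varepsilon)P+\varepsilon I\big)-\beta(P)\\&\ge\varepsilon\Big(|R|\big(\ln(1/\varepsilon)-4\big)-\sum_ih(p_i)\Big).\end{aligned}$$

Consequently,

$$\sum_ih(p_i)\ge\big(\tfrac12-\gamma-o(1)\big)n\lambda.\tag{10}$$

Write $t_i=t_\tau(p_i)$. The entries of $p_i$ above $\tau$ contribute at most $\ln(1/\tau)$ to $H(p_i)$. There are at most $\Delta$ other nonzero entries, and they contribute at most $t_i\ln(\Delta/t_i)$. Hence

$$h(p_i)\le H(p_i)\le\ln(1/\tau)+1+t_i\ln\Delta.$$

Now (10) gives $\sum_it_i\ge(1/2-\gamma-o(1))\,n\lambda/\ln\Delta$. By (6) and Lemma 3(b),

$$\frac12-\eta_{\rm MB}(\Theta)=\frac d{\ln2}\ge\frac{1-\gamma}{2n}\sum_it_i\ge\frac{1-\gamma}2\Big(\frac12-\gamma-o(1)\Big)\frac{\lambda}{\ln\Delta}.$$

Since $\gamma$ can be arbitrarily small, the upper bound follows. $\square$

### B. Ordering by the Bethe Beliefs

The same NFG has a better worst-case exponent after the following preprocessing.

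1) Compute a doubly stochastic $X$ that approximately maximizes $\beta_\Theta$.

2) Permute the columns of $\Theta$ and $X$ together so that the identity maximizes $\sum_ix_{i\sigma(i)}$.

The first step is a concave maximization and the second is an assignment problem, so both take polynomial time. As in [6], we use the concavity of the Bethe entropy to transfer the blocks of $P$ to $X$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose that $X$ is doubly stochastic, that $\beta_\Theta(X)\ge\ln\operatorname{perm}_{\rm B}(\Theta)-cn$, and that the identity maximizes $\sum_ix_{i\sigma(i)}$ over $\sigma\in S_n$. Then $\eta_{\rm MB}(\Theta)\le1/2-c$.*

*Proof.* Take $\gamma=e^{-100}$, $\varepsilon=2\gamma$ and $c=\min\{\gamma,d_0(\gamma)\}$. Suppose that $\eta_{\rm MB}(\Theta)>1/2-c$. Then $d<c$, so there are at least $(1/2-\gamma)n$ nonprincipal $\gamma$-blocks.

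For a row $i$ in such a block, let $\omega_i$ be the mass of $x_i$ outside the block, and let $W$ be the sum of these masses. By (6) and Lemma 2, $\beta(P)\ge\ln\operatorname{perm}_{\rm B}(\Theta)-cn$. Apply Lemma 5 to the rows in these blocks, with $S$ the set of columns outside the block, and apply concavity to the other rows. We obtain

$$\begin{aligned}\ln\operatorname{perm}_{\rm B}(\Theta)&\ge\beta\big((1-\varepsilon)P+\varepsilon X\big)\\&\ge\ln\operatorname{perm}_{\rm B}(\Theta)-cn+\varepsilon\big(W\ln(1/\varepsilon)-4n\big).\end{aligned}$$

Thus $W\le5n/\ln(1/\varepsilon)<n/19$.

Consider a nonprincipal block with rows $i,j$, and put $\omega=\omega_i+\omega_j$. The largest entry $\mu$ of $X$ in the block is at least $(2-\omega)/4$. The other block entry in the same column is at most $1-\mu$, so the entry opposite to $\mu$ is at least $\mu-\omega$. One internal matching therefore has sum at least $2\mu-\omega$.

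At most one of the positions $(i,i)$ and $(j,j)$ lies in the block, so $x_{ii}+x_{jj}\le\mu+\omega$. The internal matching exceeds this by at least $\mu-2\omega\ge1/2-3\omega$.

Choose this matching in every nonprincipal block, and extend arbitrarily to a permutation $\pi$. At most $2\gamma n$ rows lie outside these blocks, so

$$\sum_ix_{i\pi(i)}-\sum_ix_{ii}\ge\frac12\Big(\frac12-\gamma\Big)n-3W-2\gamma n>0.$$

This contradicts the optimality of the identity. $\square$

We have not optimized $c$. The best exponent achievable by reordering rows and columns remains open.

## VI. NUMERICAL VALUES

Table I evaluates the bound (3). The exponent approaches $1/2$ very slowly, and Theorem 1 shows that no family of preprocessed matrices approaches it asymptotically faster. This is consistent with the favorable values observed for small matrices in [1]. We do not know the smallest $n$ for which $\eta^*(n)>1/3$.

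**TABLE I:** Lower bounds on $\eta_{\rm MB}(\Theta_{L,m})$ from Proposition 1.

| $L$ | $m$ | $n$ | $\eta_{\rm MB}$ exceeds |
|---|---|---|---|
| 2 | 340 | 1700 | $1/3$ |
| 3 | $10^4$ | $7\cdot10^4$ | 0.385 |
| 4 | $10^6$ | $9\cdot10^6$ | 0.418 |
| 7 | $10^{12}$ | $1.5\cdot10^{13}$ | 0.454 |
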